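# Diophantine Limits on the Accuracy of Temporal Decomposition for Box-Constrained Linear-Quadratic Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case pointwise error of temporal decomposition with overlap $\Omega$ when controllability is assumed of the system but not of its active sets. The systems are time invariant, with an orthogonal state matrix, one box-constrained input, and identity weights. The data range over a sufficiently large fixed ball. For a planar rotation through the angle $\omega$, we prove that the error has exact order $\max_{q\ge1}|\sin q\omega|/(q+\Omega\sin^2q\omega)$. It thus has order $\Omega^{-1}$ for rational $\omega/\pi$, equals $\Omega^{-2/3+o(1)}$ for almost every $\omega$, and equals $\Omega^{-1/2-o(1)}$ along a subsequence for Liouville $\omega/\pi$. For almost every rotation of $\mathbb R^3$ the error is $\Omega^{-5/9+o(1)}$. In any dimension it is $O(\Omega^{-1})$ if and only if the state matrix has finite order. The lower bounds apply to every method with lookahead $\Omega$, even on instances whose optimal active set is uniformly completely controllable.

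**Key words.** optimal control, temporal decomposition, lower bounds, sensitivity analysis, Diophantine approximation

**AMS subject classifications.** 49N10, 49M27, 90C31, 11J82

## 1. Introduction

Planning models with very many periods are often solved by cutting the horizon into pieces, adding a buffer of $\Omega$ periods on both sides of each piece, and solving the enlarged pieces independently [2]. The cost of the method depends on how large $\Omega$ must be for a given accuracy.

Xu and Anitescu [15, Proposition 3.9] proved that, for linear-quadratic problems with box constraints on the controls, the error in the states and controls is at most $Y\rho^\Omega$ with $\rho<1$. Besides boundedness of the data, they make two controllability assumptions. Their Assumption 2.14 asks that the controls left free by the optimal solution control the system uniformly. Their Assumption 3.7 asks the same along a path of subproblems joining the guessed boundary data to the exact ones.

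Exponential estimates have since been obtained for nonlinear problems [10, 14] and constrained quadratic programs on graphs [13], and they underlie iterative decomposition methods [4, 11]. These results also require uniform regularity. For instance, [13] assumes a uniform lower bound on the singular values of all optimal basis matrices. The negative result closest to ours is due to Lin, Hu, Qu, Li, and Wierman [8, Theorem I.2]. They keep the input of a scalar integrator on one of its two bounds at every step and show that an exponential perturbation bound then fails. Our examples borrow this idea of persistent saturation.

We ask what accuracy remains when the active-set assumptions are removed. We consider the problem

$$
\begin{aligned}
\min_{u,x}\quad&\sum_{k=0}^{N-1}\big(u_k^2+|x_k-d_k|^2\big)+|x_N-d_N|^2\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k,\quad x_0=x^0,\quad -1\le u_k\le1,
\end{aligned}\tag{1.1}
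$$

where $A$ is orthogonal, $u_k$ is scalar, and $(A,B)$ is controllable. This class includes ramp-limited integrators and sampled undamped oscillators.

The answer depends on the arithmetic of the spectrum of $A$. If $A$ is the planar rotation through $\omega$ and the data range over a sufficiently large ball, the worst-case error has the order of

$$
\Phi_\omega(\Omega)=\max_{q\in\mathbb N,\ q\ge1}\frac{|\sin q\omega|}{q+\Omega\sin^2q\omega}\tag{1.2}
$$

(Theorem 3.2). The best decay exponent is $1$ for rational $\omega/\pi$. Otherwise it is $\mu/(2\mu-1)$, where $\mu$ is the irrationality exponent of $\omega/\pi$. For almost every angle this is $2/3$, and adding an integrator to the state lowers it to $5/9$ (Theorem 3.6). In every dimension, the best exponent is either $1$ or lies in $[1/2,2/3]$ (Theorem 3.8).

The lower bounds hold for every method that reads the reference at most $\Omega$ steps ahead. The hard instances satisfy all hypotheses of [15, Proposition 3.9] except Assumption 3.7, so that assumption cannot be omitted.

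The mechanism is a cancellation. Along a saturated arc of length $\Omega$, a state discrepancy is conserved and accumulates in the adjoint variable. The adjoint is bounded, so the discrepancy is $O(1/\Omega)$. Now release the control at two times $q$ steps apart. The two inputs act along nearly the same line when $|\sin q\omega|$ is small. A much larger discrepancy can then be created at the first time and almost cancelled at the second. Most of our work shows that in the plane nothing does better, and that in $\mathbb R^3$ the extremal pattern for typical angles is a pair of such pairs.

Small divisors are familiar in the control of strings, where they come from infinitely many modes [1, 6]. Here they appear in a well-conditioned system with two states. To our knowledge, this dependence has not been observed for decomposition or sensitivity estimates. Several of our tools have precedents. Lemma 2.5 is a discrete version of Kato's inequality with the remainder retained. Lemma 2.6 adapts a convexity property of weighted least squares [3]. The induction in Lemma 3.7 is in the spirit of results on products of projections [7, 9].

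Section 2 reduces both upper and lower bounds to one difference equation, and section 3 derives the rates. Section 4 gives examples. Three supporting proofs are deferred to Appendix A.

## 2. The box-constrained problem

### 2.1. Error measures and optimality conditions

The following assumption is in force throughout. Norms are Euclidean, and time intervals consist of integers.

*Assumption* 2.1.

(a) $A\in\mathbb R^{n\times n}$ is orthogonal, $B\in\mathbb R^n$ is a unit vector, and $\sigma_{\min}[B,AB,\dots,A^{n-1}B]\ge\kappa>0$.

(b) The initial state, the references $d_k$, and all initial guesses have norm at most $M$.

A *subproblem* is (1.1) posed on $[a,c]\subset[0,N]$ with a guessed initial state, which equals $x^0$ if $a=0$. A time $k\in[a,c]$ is *$\Omega$-buffered* if

$$(a=0\ \text{ or }\ k-a\ge\Omega)\qquad\text{and}\qquad(c=N\ \text{ or }\ c-k\ge\Omega).$$

These are the times at which the method of [15] retains the solution of the subproblem. We set $u_N=0$.

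An instance is *$t$-regular* if every $t$ consecutive steps contain $n$ consecutive steps at which its optimal control satisfies $|u_k^*|<1$. Its optimal active set is then $\mathrm{UCC}(\kappa^2,t)$ in the sense of [15, Definition 2.2].

**Definition 2.2.**

(a) *$E(\Omega)$ is the supremum of the distance between the optimal pairs $(x_k,u_k)$ of a subproblem and of the full problem. It is taken over all $N$, all data, all subproblems, and all $\Omega$-buffered $k$.*

(b) *$E_*(\Omega)$ is the supremum of half the distance between the optimal pairs $(x_k,u_k)$ of two $t$-regular instances. It is taken over all $k$ and all pairs of instances that share the horizon $N>k+\Omega$, the initial state, and $d_0,\dots,d_{k+\Omega}$.*

A method that estimates $(x_k^*,u_k^*)$ without reading the reference beyond time $k+\Omega$ cannot distinguish the two instances in (b). Its worst-case error is therefore at least $E_*(\Omega)$. Applying this to the subproblem on $[0,k+\Omega]$ gives

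$$E_*(\Omega)\le E(\Omega).$$

We fix $M\ge M_0$ and $t\ge t_0$, where $M_0$ and $t_0$ depend only on $n,\kappa$ and are given in Appendix A.2. Statements about $E$ and $E_*$ are for $\Omega\ge3$. Constants implied by $\lesssim$ and $\asymp$ may depend on the system and on $M$, but not on $\Omega$ or $N$.

Put $X_k=A^{-k}x_k$, $D_k=A^{-k}d_k$, and $b_k=A^{-k-1}B$. The $b_k$ are unit vectors, and any $n$ consecutive ones form a matrix with smallest singular value at least $\kappa$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$. By strict convexity, the unique solution of (1.1) is characterized by $X_0=x^0$ and

$$
\begin{aligned}
&X_{k+1}=X_k+u_kb_k,\qquad u_k=\operatorname{sat}(b_k\cdot P_k),&&0\le k<N,\\
&P_k-P_{k-1}=X_k-D_k,\qquad P_N=0,&&0<k\le N.
\end{aligned}\tag{2.1}
$$

Indeed, the derivative of the objective with respect to $u_k$ is $2(u_k-b_k\cdot P_k)$.

**Lemma 2.3.** *For the full problem and every subproblem, $|X_k|$ and $|P_k|$ are bounded by a constant depending only on $n,\kappa,M$.*

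*Proof.* See Appendix A.1. ∎

### 2.2. A difference equation for the error

For a sequence $\psi_k\in\mathbb R^n$ we always write $\xi_k=\psi_k-\psi_{k-1}$.

**Definition 2.4.** *A sequence $\psi$ on an interval is admissible if at every interior point*

$$\xi_{k+1}-\xi_k=v_kb_k,\qquad v_k=\theta_k\,b_k\cdot\psi_k,\qquad\text{for some }\theta_k\in[0,1].\tag{2.2}$$

*For $\Omega\ge2$, let $G(\Omega)$ be the supremum of $|\xi_0|$ over admissible sequences on $[-\Omega,\Omega]$ with all $|\psi_k|\le1$.*

Admissibility is preserved by scalar multiplication and by the time shift $\psi_k\mapsto A^l\psi_{k+l}$.

Write $\psi_k=r_ke_k$ with $r_k=|\psi_k|$ and $|e_k|=1$, choosing $e_k$ freely when $r_k=0$. Set

$$r_k'=r_k-r_{k-1},\qquad\bar r_k=\tfrac12(r_k+r_{k-1}),\qquad\alpha_k=|e_k-e_{k-1}|.$$

The next lemma allows a forcing term, which is needed in section 3.3.

**Lemma 2.5.** *Let $\psi$ be defined on $[a-1,c+1]$ and satisfy*

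$$\xi_{k+1}-\xi_k=v_kb_k+f_k,\qquad v_k=\theta_k\,b_k\cdot\psi_k,\qquad\theta_k\ge0,\qquad a\le k\le c.\tag{2.3}$$

*If $f=0$, then $r$ is convex. In general, let $\delta>0$ satisfy $\delta\ge|r_a'|+|r_{c+1}'|+\sum|f_k|$, and let $a\le a'<c'\le c$. Then*

(a) *$|r_k'|\le\delta$ and $|e_k\cdot\xi_k|\le2\delta$ for $a<k\le c$;*

(b) *$\sum_{k=a}^c|v_k|\,|b_k\cdot e_k|\le\delta$;*

(c) *$\sum_{a'<k\le c'}|\xi_k|^2\le(c'-a')\delta^2+\delta\max_{[a',c']}r_k$;*

(d) *if $|\xi_k|\ge\lambda\ge2\delta$ on $(a',c']$, then $\sum_{a'<k\le c'}\alpha_k\le2\delta/\lambda$.*

*Proof.* Take the inner product of (2.3) with $e_k$ and use $e_k\cdot e_{k-1}=1-\alpha_k^2/2$. This gives

$$r_{k+1}'-r_k'=|v_k|\,|b_k\cdot e_k|+\tfrac12r_{k+1}\alpha_{k+1}^2+\tfrac12r_{k-1}\alpha_k^2+e_k\cdot f_k.$$

Convexity for $f=0$ follows. Summing from either endpoint gives $|r_k'|\le\delta$. Summing over $[a,c]$ gives (b) and

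$$\sum_{a<k\le c}\bar r_k\alpha_k^2\le\delta.\tag{2.4}$$

The rest of (a) follows from $e_k\cdot\xi_k=r_k'+r_{k-1}\alpha_k^2/2$. Next,

$$|\xi_k|^2=(r_k')^2+r_kr_{k-1}\alpha_k^2\le\delta^2+\bar r_k^2\alpha_k^2,$$

which with (2.4) proves (c). Under the hypothesis of (d), the same inequality gives $\bar r_k\alpha_k\ge\lambda/2$, and (2.4) completes the proof. ∎

Suppose that $\psi$ is admissible on $[-\Omega,\Omega]$ and $|\psi_k|\le1$. Let $m=\lfloor\Omega/2\rfloor$. Since $r$ is convex with values in $[0,1]$, both $|r_{-m}'|$ and $|r_{m+1}'|$ are at most $2/\Omega$. Thus Lemma 2.5 applies on $[-m,m]$, with

$$\delta=\frac4\Omega,\qquad\sum_{-m<k\le m}|\xi_k|^2\le5\delta.\tag{2.5}$$

**Lemma 2.6.** *The value of $G(\Omega)$ is unchanged if we require $\theta_k\in\{0,1\}$ for all $k$.*

*Proof.* Fix $\psi_{\pm\Omega}$. The interior values solve a linear system whose matrix is the positive definite Dirichlet Laplacian plus $\operatorname{diag}(\theta_kb_kb_k^T)$. Varying one $\theta_k$ over $[0,1]$ is a rank-one update. By the Sherman–Morrison formula, the solution stays on the segment joining the solutions for $\theta_k=0$ and $\theta_k=1$. The convex function $|\xi_0|$ is therefore largest at one of these values. Repeat this for each $k$. Convexity of $r$ preserves the bound $|\psi_k|\le1$. ∎

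### 2.3. Passing between sequences and instances

**Proposition 2.7.** *$E(\Omega)\le C\,G(\Omega-1)$, where $C$ depends only on $n,\kappa,M$.*

*Proof.* Let $\psi$ be the difference of the adjoints $P$ of the full problem and a subproblem on $[a,c]$. It is bounded by Lemma 2.3. The references cancel in (2.1), so $\xi_k$ is the difference of the states $X_k$. Since $\operatorname{sat}$ is nondecreasing and 1-Lipschitz, the difference $v_k$ of the controls has the form (2.2). Hence $\psi$ is admissible on $[a,c]$.

If $[a,c]=[0,N]$, there is no error. If only $a=0$, the initial states agree, so extending $\psi$ to the left by a constant preserves admissibility. If only $c=N$, then $\psi_N=0$, and convexity gives

$$|\xi_N|=r_{N-1}\le r_a/(N-a)\lesssim1/\Omega.$$

In this case we extend $\psi$ affinely for $\Omega$ more steps, and it remains bounded and admissible.

For every buffered time $k$, we now have a bounded admissible sequence on $[k-\Omega,k+\Omega]$. Shifting time gives $|\xi_k|,|\xi_{k+1}|\lesssim G(\Omega-1)$. Finally, $|v_k|=|\xi_{k+1}-\xi_k|$. ∎

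Conversely, admissible sequences that start at rest can be approximated by differences of regular instances.

**Proposition 2.8.** *Let $l\ge0$, and let $\psi$ be admissible on $[-1,l+\Omega]$, with $\xi_0=0$ and all $|\psi_k|\le1$. Then $E_*(\Omega)\ge|v_l|/8$.*

*Proof.* See Appendix A.2. ∎

We apply this to sequences of the form

$$\psi_k=y+\chi_k,\qquad\chi_k=\sum_{l\in S}\max(k-l,0)\,v_lb_l,\tag{2.6}$$

where $S$ is a finite set of nonnegative times. Such a sequence is admissible whenever $v_l\,b_l\cdot\psi_l\ge v_l^2$ for every $l\in S$.

**Lemma 2.9.** *Let $L\ge1$ and $\emptyset\ne S\subset[0,L]$. Suppose that the vectors $b_l$, $l\in S$, are linearly independent, and let $\sigma$ be the smallest singular value of the matrix they form. Then*

$$E_*(\Omega)\gtrsim\frac{\sigma}{L+\Omega\sigma^2},$$

*with a constant depending only on $n$. In particular, $E_*(\Omega)\gtrsim1/\Omega$.*

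*Proof.* Choose a unit vector $(v_l)$ with $|\sum v_lb_l|=\sigma$, and note that $\sigma\le1$. Then $|\chi_k|\le nL$ for $k\le L$, and $|\chi_k|\le nL+\Omega\sigma$ for $k\le L+\Omega$. The equations $b_l\cdot y=v_l-b_l\cdot\chi_l$, $l\in S$, have a solution with $|y|\lesssim L/\sigma$.

The sequence (2.6) is then admissible and has size $O(L/\sigma+\Omega\sigma)$ up to time $L+\Omega$. Some $|v_l|$ is at least $n^{-1/2}$. Rescale and apply Proposition 2.8. For the last assertion, take $S=\{0\}$ and $L=1$. ∎

## 3. Accuracy of temporal decomposition

### 3.1. One oscillator

Let $A=R_\omega$ be the rotation of $\mathbb R^2$ through $\omega\in(0,\pi)$, and put $\eta_q=|\sin q\omega|$. We first show that any error much larger than $1/\Omega$ comes from two nearly parallel inputs.

**Proposition 3.1.** *There is an absolute constant $C$ such that $G(\Omega)\le C\big(\Omega^{-1}+\Phi_\omega(\Omega)\big)$.*

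*Proof.* Take $\psi,m,\delta$ as in (2.5), and let $s=|\xi_0|$. We may assume that $s\ge100\delta$. Put $\varepsilon=\delta/s$ and $w=\xi_0/s$. Let $(a,c]$ be the maximal subinterval of $(-m,m]$ that contains $0$ and on which $w\cdot\xi_k>s/2$. By (2.5),

$$c-a\le20\delta/s^2\le\Omega/2000<m.$$

Hence $-m<a$ and $c<m$, so $w\cdot\xi_a\le s/2$ and $w\cdot\xi_{c+1}\le s/2$. Lemma 2.5(d) gives

$$|e_k-e_0|\le4\varepsilon,\qquad a\le k\le c.\tag{3.1}$$

We have $\sum_{k=a}^{-1}v_k\,w\cdot b_k=w\cdot(\xi_0-\xi_a)\ge s/2$. The indices with positive terms therefore satisfy $\sum|v_k|\ge s/2$. By Lemma 2.5(b), one of them, $i\in[a,-1]$, has $|b_i\cdot e_i|\le2\varepsilon$. In the same way there is $j\in[0,c]$ with $v_j\,w\cdot b_j<0$ and $|b_j\cdot e_j|\le2\varepsilon$. Put $\beta=\operatorname{sign}(v_i)b_i$ and $\beta'=-\operatorname{sign}(v_j)b_j$. Then

$$w\cdot\beta>0,\qquad w\cdot\beta'>0,\qquad\beta\cdot\psi_i\ge0\ge\beta'\cdot\psi_j.\tag{3.2}$$

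Consider the unit vectors $\beta$, $\beta'$, and $\xi_k/|\xi_k|$ for $a<k\le c$. By (3.1) and Lemma 2.5(a), each has inner product at most $8\varepsilon$ in absolute value with $e_0$. Each therefore lies within $12\varepsilon$ of one of the two unit normals to $e_0$. They all have positive inner product with $w$, which is one of them, so the normal is the same for all. Their mutual distances are thus at most $24\varepsilon$. In particular, $\beta\cdot\xi_k\ge s/4$ on $(a,c]$.

Let $q=j-i\ge1$. Using (3.2), we obtain

$$\frac{qs}4\le\beta\cdot(\psi_j-\psi_i)\le(\beta-\beta')\cdot\psi_j\le|\beta-\beta'|\le\frac{24\delta}s.$$

The angle between $\beta$ and $\beta'$ is acute and has sine $\eta_q$, so $\eta_q\le|\beta-\beta'|\le\sqrt2\,\eta_q$. It follows that $\eta_q>0$, that $sq/\eta_q\le4\sqrt2$, and that $s\Omega\eta_q\le96$. Adding the last two inequalities gives $s\le102\,\eta_q/(q+\Omega\eta_q^2)$. ∎

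**Theorem 3.2.** *Under Assumption 2.1 with $M\ge M_0$ and $t\ge t_0$, let $A=R_\omega$. Then*

$$E_*(\Omega)\asymp E(\Omega)\asymp\Phi_\omega(\Omega),$$

*with constants depending only on $\kappa$ and $M$.*

*Proof.* The smallest singular value of $[b_0,b_q]$ is $\sqrt{1-|\cos q\omega|}$, which lies between $\eta_q/\sqrt2$ and $\eta_q$. Lemma 2.9 with $S=\{0,q\}$, applied to each $q$ with $\eta_q\ne0$, gives $E_*\gtrsim\Phi_\omega$.

The term $q=1$ shows that $\Phi_\omega(\Omega)\ge\kappa/(2\Omega)$. Also $\Phi_\omega(\Omega-1)\le2\Phi_\omega(\Omega)$. Propositions 2.7 and 3.1 now give $E\lesssim\Phi_\omega$. ∎

We recall some standard facts [5]. For irrational $\omega/\pi$, the *irrationality exponent* $\mu$ is the supremum of those $\nu$ for which $\eta_q\le q^{1-\nu}$ holds infinitely often. It ranges over all of $[2,\infty]$ and equals $2$ almost everywhere. Numbers with $\mu=\infty$ are called *Liouville*. Define

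$$\gamma=\gamma(\Omega)=\min_{1\le q\le\Omega}q\,\eta_q\in(0,1].\tag{3.3}$$

If $\mu=2$, then $\gamma(\Omega)=\Omega^{-o(1)}$. The number $\omega/\pi$ is *badly approximable* if $\inf_\Omega\gamma(\Omega)>0$, as is the case for quadratic irrationals. Dirichlet's theorem states that, for real $x$ and $Q\ge1$, some integer $1\le q\le Q$ satisfies $\operatorname{dist}(qx,\mathbb Z)\le1/Q$.

**Corollary 3.3.** *In the setting of Theorem 3.2, the following statements hold for both $E$ and $E_*$.*

(a) *If $\omega/\pi$ is rational, then $E(\Omega)\asymp\Omega^{-1}$.*

(b) *If $\omega/\pi$ is irrational with exponent $\mu$, then*

$$\limsup_{\Omega\to\infty}\frac{\log E(\Omega)}{\log\Omega}=-\frac{\mu}{2\mu-1},$$

*where the right side is $-1/2$ for $\mu=\infty$.*

(c) *If $\mu=2$, then $E(\Omega)=\Omega^{-2/3+o(1)}$. If $\omega/\pi$ is badly approximable, then $E(\Omega)\asymp\Omega^{-2/3}$.*

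(d) *For every positive function $h(\Omega)\to0$, there is an $\omega$ with $E(\Omega)\ge h(\Omega)\Omega^{-1/2}$ for infinitely many $\Omega$.*

*Proof.* In case (a), the nonzero $\eta_q$ are bounded away from zero, so $\Phi_\omega\asymp1/\Omega$.

Suppose that $\eta_q\gtrsim q^{1-\nu}$ for all $q$. This holds for $\nu>\mu$, and for $\nu=2$ in the badly approximable case. Considering $q\le\Omega^{1/(2\nu-1)}$ and $q>\Omega^{1/(2\nu-1)}$ separately, we find

$$\frac{\eta_q}{q+\Omega\eta_q^2}\le\min\Big\{\frac1{\Omega\eta_q},\frac1{\sqrt{q\Omega}}\Big\}\lesssim\Omega^{-\nu/(2\nu-1)}.$$

This proves the upper bounds in (b) and (c). In the other direction,

$$\Omega=\lceil q/\eta_q^2\rceil\quad\Longrightarrow\quad\Phi_\omega(\Omega)\ge\frac{\eta_q}{3q}\ge\frac1{3\sqrt{q\Omega}}.\tag{3.4}$$

For $1<\nu<\mu$, infinitely many $q$ give $\Omega\ge q^{2\nu-1}$ in (3.4). This completes (b).

For (c), Dirichlet's theorem provides $q\le\Omega^{1/3}$ with $\gamma\Omega^{-1/3}\le\eta_q\le\pi\Omega^{-1/3}$. Hence $\Phi_\omega(\Omega)\gtrsim\gamma\Omega^{-2/3}$.

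For (d), choose the continued fraction of $\omega/\pi$ recursively, so that its denominators $q_j$ satisfy $h(\Omega)\le1/q_j$ for all $\Omega\ge q_{j+1}^2/\pi^2$. Since $\eta_{q_j}\le\pi/q_{j+1}$, (3.4) with $q=q_j$ gives $E_*(\Omega)\gtrsim q_j^{1/2}h(\Omega)\Omega^{-1/2}$. ∎

### 3.2. An oscillator and an integrator

Now let $n=3$ and $A=\operatorname{diag}(1,R_\omega)$, with $\omega/\pi$ irrational. In suitable orthonormal coordinates,

$$b_k=(p_0,\ p_1z_k),\qquad z_k=(\cos k\omega,\sin k\omega),$$

where $p_0,p_1>0$ by controllability. Put $\tau(k)=2|\sin(k\omega/2)|$. Then $|z_k-z_l|=\tau(k-l)$, the function $\tau$ is subadditive, and

$$\tau(k)\ge|\sin k\omega|\ge\gamma/|k|,\qquad1\le|k|\le\Omega.\tag{3.5}$$

In this subsection, $C$ denotes quantities bounded by $C_0\gamma^{-C_0}$, with $C_0$ independent of $\Omega$.

**Proposition 3.4.** *$E_*(\Omega)\ge C^{-1}\Omega^{-5/9}$.*

*Proof.* Let $\Lambda=\Omega^{1/9}$. If $\Lambda^2\le2\pi/\gamma$, the bound $E_*\gtrsim1/\Omega$ suffices. Otherwise, Dirichlet's theorem and (3.5) give positive integers $q\le\Lambda$ and $T\le\Lambda^3$ with

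$$\gamma\Lambda^{-1}\le\tau(q)\le2\pi\Lambda^{-1},\qquad\gamma\Lambda^{-3}\le\tau(T)\le2\pi\Lambda^{-3}.$$

Moreover, $T\ge\gamma/\tau(T)>\Lambda\ge q$. In (2.6) take

$$S=\{0,q,T,T+q\},\qquad(v_0,v_q,v_T,v_{T+q})=(1,-1,-1,1).$$

The four successive slopes of $\chi$ have norms at most $1$, $\tau(q)$, $3$, and $\tau(q)\tau(T)$. Hence $|\chi_k|\le C\Lambda^5$ for $k\le\Omega$.

For $k,l\in S$ we have $b_k\cdot b_l=1-O(\Lambda^{-2})$. At the four times in $S$, the scalar sum $\sum_l\max(k-l,0)v_l$ equals $0,q,q,0$. Therefore

$$|b_k\cdot\chi_k|\le q+CT\Lambda^{-2}\le C\Lambda,\qquad k\in S.$$

There is a vector $y_0$ with $|y_0|\le C$ such that, for all $k$,

$$b_k\cdot y_0=\cos\Big(k\omega-\frac{(q+T)\omega}2\Big)-\cos\frac{q\omega}2\cos\frac{T\omega}2.$$

For $k\in S$, this equals $-v_k\sin(q\omega/2)\sin(T\omega/2)$, which has modulus at least $\gamma^2\Lambda^{-4}/4$. A multiple $y$ of $y_0$ with $|y|\le C\Lambda^5$ thus achieves $v_k\,b_k\cdot(y+\chi_k)\ge1$ on $S$. The sequence (2.6) is admissible and bounded by $C\Lambda^5$ on $[-1,\Omega]$. Rescale and apply Proposition 2.8 with $l=0$. ∎

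**Proposition 3.5.** *$G(\Omega)\le C\Omega^{-5/9}$.*

*Proof.* Take $\psi,\delta$ as in (2.5). By Lemma 2.6 we may assume that $\theta_k\in\{0,1\}$. Call $k$ *free* if $\theta_k=1$.

Let $H=\lfloor r_0/(2\delta)\rfloor\le\Omega/8$. If $H=0$, then $|\xi_0|\le r_0+r_{-1}\le5\delta$, and we are done. Otherwise $H\ge r_0\Omega/16$, and $r_k\le3r_0/2$ on $[-H,H]$. Divide $\psi$ by $r_0$. By Lemma 2.5(c), the rescaled sequence satisfies

$$|\psi_0|=1,\qquad\sum_{-H<k\le H}|\xi_k|^2\le W:=2/H.\tag{3.6}$$

For this sequence put $s=|\xi_0|$, which we may assume is positive, and $\Lambda=W/s^2\ge1$. We will prove that

$$H\le C\Lambda^9.\tag{3.7}$$

This gives $s^2=2/(H\Lambda)\le CH^{-10/9}$. The original sequence then satisfies $|\xi_0|\le Cr_0(r_0\Omega)^{-5/9}\le C\Omega^{-5/9}$, as required.

Suppose that $H\ge K^8\Lambda^9$, where $K$ is large. The constants $C$ below do not depend on $K$, and we reach a contradiction once $K$ exceeds one such constant. Set

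$$T=\lceil K^2\Lambda^3\rceil,\qquad\Delta=K^2\Lambda^2,\qquad\varepsilon=\sqrt{WT}\le2K^{-3}\Lambda^{-3}.$$

Then $4T<H\le\Omega$, so (3.5) applies to all time differences below. By (3.6), $|\psi_k-\psi_l|\le\sqrt{W|k-l|}$. Every free $l\in[-2T,2T]$ therefore satisfies

$$|b_l\cdot\psi_l|=|v_l|\le2\sqrt W,\qquad|\psi_l-\psi_0|\le2\varepsilon,\qquad|b_l\cdot\psi_0|\le4\varepsilon.\tag{3.8}$$

*Step 1: a close pair of free times.* The sequence $\xi$ is constant between free times. By (3.6), there are consecutive free times $i<0\le j$ with $q:=j-i\le W/s^2=\Lambda$. In particular, $\tau(q)\ge\gamma/\Lambda$.

*Step 2: the free directions form two clusters.* Let $l\in[-2T,2T]$ be a third free time, and identify $\mathbb R^2$ with $\mathbb C$. On the unit circle, the function $z\mapsto z\,[(p_0,p_1z)\cdot\psi_0]$ agrees with a complex quadratic polynomial whose coefficient vector has norm at least $1/C$. By (3.8), its values at $z_i,z_j,z_l$ have modulus at most $4\varepsilon$.

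Lagrange interpolation shows that the product of the two shortest sides of the triangle $z_iz_jz_l$ is at most $C\varepsilon$. The second shortest side is at least half the longest, and hence at least $\tau(q)/2$. The shortest side is therefore at most

$$\rho:=CK^{-3}\Lambda^{-2}<\tau(q)/2.$$

Thus, for every free $l\in[-2T,2T]$, the point $z_l$ lies within $\rho$ of exactly one of $z_i$ and $z_j$. We say that $l$ has type $i$ or type $j$ accordingly.

*Step 3: there is no other close pair.* We claim that $\{i,j\}$ is the only pair of distinct free times in $[-2T,2T]$ at distance at most $\Delta$. For large $K$ we have $\gamma/(2\rho)>2\Delta$. By (3.5), two times of the same type are then more than $2\Delta$ apart.

Suppose that $l$ has type $i$, that $l'$ has type $j$, and that $|l'-l|\le\Delta$. Then $\tau(l'-l-q)\le2\rho$ and $|l'-l-q|\le2\Delta$, which forces $l'=l+q$. The vector $g_l=b_l-b_{l+q}$ lies in the plane $\{0\}\times\mathbb R^2$ and has length $p_1\tau(q)\ge1/(C\Lambda)$. By (3.8),

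$$|g_l\cdot\psi_l|\le|v_l|+|v_{l+q}|+|\psi_{l+q}-\psi_l|\le5\sqrt{W\Lambda}.$$

Consequently,

$$\frac{|g_l\cdot\psi_0|}{|g_l|}\le C\sqrt{W\Lambda^3}+2\varepsilon\le C\varepsilon.$$

The same estimate holds for $g_i$. If $l\ne i$, the sine of the angle between $g_i$ and $g_l$ is $|\sin(l-i)\omega|\ge\gamma/(4T)$. The planar component of $\psi_0$ then has norm at most $CT\varepsilon\le C/K$. Since $|b_i\cdot\psi_0|\le4\varepsilon$ and $p_0>0$, its first component is also at most $C/K$ in modulus. This contradicts $|\psi_0|=1$ and proves the claim.

*Step 4: isolated free times cannot cancel the pair.* Let $S'$ be the set of free times in $[-T,T]$ other than $i$ and $j$. By Step 3, $|S'|\le3T/\Delta$, and $\xi$ is constant for $\lfloor\Delta\rfloor$ steps on each side of every $l\in S'$. Each step belongs to at most two of these runs, so (3.6) gives $\sum_{S'}v_l^2\le CW/\Delta$. By Cauchy–Schwarz,

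$$\sum_{l\in S'}|v_l|\le\frac{C\sqrt{WT}}\Delta\le\frac{Cs}K.\tag{3.9}$$

By (3.6), there are also $a\in[-T,-T/2]$ and $c\in[T/2,T]$ with

$$|\xi_a|+|\xi_c|\le C\sqrt{W/T}\le\frac{Cs}{K\Lambda}.$$

The sine of the angle between $b_i$ and $b_j$ is at least $p_0p_1\tau(q)$. Hence there is a vector $y$ with $y\cdot b_i=1$, $y\cdot b_j=0$, and $|y|\le C\Lambda$. By Step 2, $|y\cdot b_l|\le1+C\Lambda\rho\le2$ for $l\in S'$. Taking the inner product of $y$ with

$$\xi_c-\xi_a=\sum_{a\le l<c}v_lb_l$$

and using (3.9), we obtain $|v_i|\le Cs/K$. Therefore

$$s=|\xi_0|\le|\xi_a|+|v_i|+\sum_{l\in S'}|v_l|\le Cs/K.$$

This is impossible for $K>C$, and (3.7) follows. ∎

**Theorem 3.6.** *Under Assumption 2.1 with $M\ge M_0$ and $t\ge t_0$, let $A$ be a rotation of $\mathbb R^3$ through the angle $\omega$. If $\omega/\pi$ is badly approximable, then*

$$E_*(\Omega)\asymp E(\Omega)\asymp\Omega^{-5/9}.$$

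*If $\omega/\pi$ has irrationality exponent $2$, and hence for almost every $\omega$, both errors equal $\Omega^{-5/9+o(1)}$.*

*Proof.* Combine Propositions 2.7, 3.4, and 3.5. The factor $C_0\gamma^{-C_0}$ is bounded in the first case and is $\Omega^{o(1)}$ in the second. ∎

### 3.3. Arbitrary dimension

When the $b_k$ take finitely many values, the amplification caused by cancellation is bounded.

**Lemma 3.7.** *If $A$ has finite order, there is a constant $K$, depending only on $A$ and $B$, such that every solution of (2.3) satisfies*

$$\max_{a\le k\le c+1}|\xi_k|\le K\Big(|\xi_a|+|\xi_{c+1}|+\sum|f_k|\Big).$$

*Proof.* See Appendix A.3. ∎

**Theorem 3.8.** *Under Assumption 2.1 with $M\ge M_0$ and $t\ge t_0$, the following hold in every dimension.*

(a) *If $A$ has finite order, then $E_*(\Omega)\asymp E(\Omega)\asymp\Omega^{-1}$.*

(b) *If $A$ has infinite order, then $\limsup_{\Omega\to\infty}\Omega^{2/3}E_*(\Omega)>0$.*

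(c) *In both cases, $E(\Omega)=o(\Omega^{-1/2})$.*

*Proof.* (a) By (2.5), some $a\in(-m,0]$ and $c+1\in[1,m]$ satisfy $|\xi_a|,|\xi_{c+1}|\lesssim1/\Omega$. Lemma 3.7 gives $G(\Omega)\lesssim1/\Omega$, and Proposition 2.7 bounds $E$. The lower bound is in Lemma 2.9.

(b) Choose a maximal family $\omega_1,\dots,\omega_d$ of arguments of eigenvalues of $A$ such that $2\pi,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. Since $A$ has infinite order, $d\ge1$. There is a positive integer $p$ such that $p$ times the argument of any eigenvalue is an integer combination of these $d+1$ numbers.

Dirichlet's simultaneous approximation theorem gives infinitely many $q'$ with $\operatorname{dist}(q'\omega_l/2\pi,\mathbb Z)\le(q')^{-1/d}$ for all $l\le d$. For $q=pq'$ we then have $\|A^q-I\|\lesssim q^{-1/d}$.

The matrix $A^q$ has at least $2d\ge d+1$ distinct eigenvalues. By controllability, $B$ has a nonzero component in each of its eigenspaces. Thus $b_0,b_q,\dots,b_{dq}$ are linearly independent, and their smallest singular value satisfies

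$$0<\sigma\le|(A^{-q}-I)^db_0|\lesssim1/q.$$

Take $L=dq$ and $\Omega=\lceil L/\sigma^2\rceil\gtrsim L^3$. Lemma 2.9 gives $E_*(\Omega)\gtrsim(L\Omega)^{-1/2}\gtrsim\Omega^{-2/3}$.

(c) Suppose the claim fails. By Proposition 2.7 and Lemma 2.6, for a sequence $\Omega\to\infty$ there are admissible sequences as in (2.5), with $\theta_k\in\{0,1\}$ and with $\sqrt\Omega\,|\xi_0|$ bounded away from zero. Multiply each by $\sqrt\Omega$, so that the sums in (2.5) are at most $20$. Pass to a subsequence on which each $\theta_k$ is eventually equal to some $\theta_k^\infty$ and each $\xi_k$ converges. The limit $\xi^\infty$ is square summable, and $\xi_0^\infty\ne0$.

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{b_k:\theta_k^\infty=1\}$. The increments of $\xi^\infty$ lie in $V$ and $\xi_k^\infty\to0$, so every $\xi_k^\infty$ lies in $V$. If $\theta_k^\infty=1$, then $b_k\cdot\psi_k=v_k$ stays bounded along the subsequence, and hence so does $b_k\cdot\psi_0$. Finitely many such $b_k$ span $V$, so $\Pi\psi_0$ is bounded.

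Along a further subsequence, $\Pi\psi$ converges pointwise to an admissible sequence on $\mathbb Z$ with differences $\xi^\infty$. On long intervals, Lemma 2.5 applies to this limit with arbitrarily small $\delta$. Part (c) of that lemma, with $[a',c']=[-1,0]$, gives $\xi_0^\infty=0$. This is a contradiction. ∎

By Corollary 3.3(c) and (d), the rates in Theorem 3.8(b) and (c) cannot be improved, even for $n=2$.

## 4. Examples

Consider the oscillator $\ddot y+y=u$, with the control held constant over sampling periods of length $\omega\in(0,\pi)$. After a scalar rescaling of the state, the sampled system satisfies Assumption 2.1(a). The following table lists the worst-case errors for problem (1.1) that follow from section 3.

| $\omega/\pi$ | Oscillator | Oscillator and integrator |
|---|---|---|
| $1/2$ | $\asymp\Omega^{-1}$ | $\asymp\Omega^{-1}$ |
| $(\sqrt5-1)/2$ | $\asymp\Omega^{-2/3}$ | $\asymp\Omega^{-5/9}$ |
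| almost every value | $\Omega^{-2/3+o(1)}$ | $\Omega^{-5/9+o(1)}$ |

The effect is present at finite buffer sizes, because the constants in Theorem 3.2 are uniform on compact subsets of $(0,\pi)$. At $\omega=\pi/2$, accuracy of order $\varepsilon$ requires a buffer of order $\varepsilon^{-1}$. At $\omega=\pi/2+\varepsilon$ with $\varepsilon$ small, the term $q=2$ in (1.2) gives $E_*(\Omega)\gtrsim\varepsilon$ for all $\Omega\le\varepsilon^{-2}$. A detuning comparable to the tolerance therefore squares the required buffer, at least.

For the sampling period $\omega=1$, the best decay exponent of the oscillator is $\mu(\pi)/(2\mu(\pi)-1)$, since $\pi$ and $1/\pi$ have the same irrationality exponent. The bound $\mu(\pi)<7.1033$ of Zeilberger and Zudilin [16] yields $E(\Omega)=O(\Omega^{-0.537})$. The rate $\Omega^{-2/3+o(1)}$ for this system is equivalent to $\mu(\pi)=2$, which is the result announced in the preprint [12]. None of our proofs depends on that preprint.

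## 5. Conclusions

For orthogonal single-input systems with identity weights and a large enough data bound, controllability alone makes temporal decomposition converge uniformly in the horizon. The worst-case rate is algebraic and depends on the arithmetic of the eigenvalues. We determined it for all planar rotations, for almost all rotations of $\mathbb R^3$ up to a factor $\Omega^{o(1)}$, and for all matrices of finite order. In these cases, no method with the same lookahead has a better rate, and assuming controllability of the optimal active set does not improve it.

These are worst-case statements, and the hard references are constructed to keep the control at or near its bounds. We have not treated general weights or the error in the objective value. The exact exponent for typical systems of dimension at least four also remains open. By Theorem 3.8 it lies in $[1/2,2/3]$.

## Appendix A. Deferred proofs

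### A.1. Proof of Lemma 2.3

A subproblem is itself an instance of (1.1), so it suffices to treat the full problem. Constants in this proof depend only on $n,\kappa,M$.

Any displacement of norm at most $\kappa$ can be produced by feasible controls in any $n$ consecutive steps. Put $R=2M+1$ and $t_1=n\lceil R/\kappa\rceil$. Then any displacement of norm at most $R$ can be produced in $t_1$ steps.

Suppose that $|X_k|>R$. Let $a$ be the last earlier time with $|X_a|\le R$. Let $c$ be the first later time with $|X_c|\le R$, or $c=N$ if there is none. The optimal trajectory pays at least $(c-a-1)(M+1)^2$ between $a$ and $c$.

If $c-a\ge2t_1$, consider the trajectory that moves from $X_a$ to $0$ in $t_1$ steps and rests there. If $|X_c|\le R$, let it move to $X_c$ during the last $t_1$ steps. Its cost on this interval is at most $(c-a)M^2+C$, and the other costs are unchanged. Optimality therefore bounds $c-a$. Since $|X_k|\le R+c-a$, we obtain a uniform bound $|X_k|\le C_X$.

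By (2.1), $|P_k-P_{k-1}|\le C_1:=C_X+M$. For real $y,y'$ we have $y\operatorname{sat}(y')\ge|y|-1-2|y-y'|$. Choose an integer $j$ with $j\kappa\ge2C_X+1$. If $a+jn\le N$, then

$$
\begin{aligned}
2C_X|P_a|&\ge P_a\cdot(X_{a+jn}-X_a)=\sum_{k=a}^{a+jn-1}(b_k\cdot P_a)\operatorname{sat}(b_k\cdot P_k)\\
&\ge j\kappa|P_a|-jn(1+2C_1jn).
\end{aligned}
$$

This bounds $|P_a|$. If $a+jn>N$, then $P_N=0$ gives $|P_a|\le C_1jn$. ∎

### A.2. Proof of Proposition 2.8

Set

$$R_0=\frac{2(n^2+n)}\kappa,\qquad j=\Big\lceil\frac{8n}\kappa\Big\rceil,\qquad M_0=R_0+4n+6,\qquad t_0=n(j+4).$$

Let $L=l+\Omega$ and take any $N>L$. Divide $\psi$ by $4$. Replace each $\theta_k$ by $\max(\theta_k,\zeta)$, where $\zeta>0$ is small, and solve (2.2) forward from the same values $\psi_{-1}=\psi_0$. By continuity, the new sequence satisfies $|\psi_k|\le1/2$ on $[-1,L]$, and its $v_l$ tends to a quarter of the original value as $\zeta\to0$. It suffices to realize this new $v_l$ as the difference of two optimal controls. Put $g_k=b_k\cdot\psi_k$ and $v_L=g_L$.

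*Controls.* For $0\le k\le L$ and signs $s_k=\pm1$ to be chosen, define

$$
(y_k^-,y_k^+)=
\begin{cases}
(s_k-v_k,\ s_k-v_k+g_k),&s_kg_k>0,\\
(s_k+v_k-g_k,\ s_k+v_k),&s_kg_k<0,\\
(s_k/2,\ s_k/2),&g_k=0,
\end{cases}
\qquad u_k^\pm=\operatorname{sat}(y_k^\pm).
$$

In all three cases,

$$y_k^+-y_k^-=g_k,\qquad u_k^+-u_k^-=v_k,\qquad s_ku_k^\pm\in[1/2,1].$$

Since $\theta_k>0$, we also have $|u_k^-|<1$ when $s_kg_k\ge0$, and $|u_k^+|<1$ when $s_kg_k\le0$. Set $u_k^\pm=0$ for $k>L$, and let $X^\pm$ be the resulting states from $X_0^\pm=0$.

*Signs.* Divide time into groups of $n$ steps and blocks of $j+2$ groups. In the first group of each block choose $s_kg_k\ge0$, and in the second choose $s_kg_k\le0$. For each of the two controls, every $t_0$ consecutive steps then contain $n$ consecutive unsaturated steps.

In the other $j$ groups use the standard greedy balancing rule $s_k\,b_k\cdot X_k^-\le0$. It gives

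$$|X_{k+1}^-|^2\le|X_k^-|^2-|b_k\cdot X_k^-|+1.$$

A greedy group that starts at norm $R$ thus ends at squared norm at most $R^2-\kappa R+n^2+n$. For $R\ge R_0$, this is at most $(R-\kappa/4)^2$. In all cases, the final norm is at most $\max(R-\kappa/4,\ R_0+n)$.

The first two groups of a block add at most $2n\le j\kappa/4$ to the norm. By induction, every block starts at norm at most $R_0+n$. Hence $|X_k^-|\le R_0+4n$ for all $k$. Moreover, $X_k^+-X_k^-=\xi_k$ for $k\le L$, and $|X_k^+-X_k^-|\le3/2$ for all $k$.

*References.* Put $P_k^-=y_k^-b_k$ and $P_k^+=P_k^-+\psi_k$ for $0\le k\le L$, and $P_k^\pm=0$ for $k>L$. Then $|P_k^\pm|\le2$. Define $D_0^\pm=0$ and

$$D_k^\pm=X_k^\pm-P_k^\pm+P_{k-1}^\pm,\qquad1\le k\le N.$$

Both triples $(X^\pm,u^\pm,P^\pm)$ satisfy (2.1), so they are optimal for the references $d_k^\pm=A^kD_k^\pm$. These references have norm at most $M_0$, and both instances are $t_0$-regular. For $1\le k\le L$,

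$$D_k^+-D_k^-=\xi_k-\psi_k+\psi_{k-1}=0.$$

The two instances therefore agree up to time $l+\Omega$, while their optimal controls at time $l$ differ by $v_l$. ∎

The horizon $N>L$ is arbitrary, and $l$ can be increased by shifting time and prepending a constant segment to $\psi$. In particular, $l$ can be placed at the right endpoint of a subinterval in the scheme of [15].

### A.3. Proof of Lemma 3.7

The set $\{b_k\}$ is finite. Choose $\eta\in(0,1]$ so that each of its nonempty linearly independent subsets has smallest singular value greater than $2\eta\sqrt n$.

We prove by induction on $d$ that the estimate holds, with a constant $K_d$, under the following condition: $\psi$ and $f$ take values in a subspace $V$ of dimension at most $d$, and $\theta_k=0$ whenever $b_k\notin V$. The case $d=0$ is trivial, and $d=n$ is the lemma.

Let $d\ge1$ and $V\ne\{0\}$, and choose all $e_k$ in $V$. Take any positive $\delta\ge|\xi_a|+|\xi_{c+1}|+\sum|f_k|$, and put $\lambda=2\delta/\eta$. It suffices to bound $\xi$ on a maximal interval $(a',c']$ on which $|\xi_k|>\lambda$. Such an interval lies in $(a,c]$, and $|\xi_{a'}|,|\xi_{c'+1}|\le\lambda$. By Lemma 2.5(d), all $e_k$ with $a'\le k\le c'$ are within $\eta$ of $e:=e_{a'}$.

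Let $V'$ be the span of those $b_k\in V$ with $|b_k\cdot e|<2\eta$. By the choice of $\eta$, these vectors contain no basis of $V$, so $\dim V'<\dim V$. If $k\in[a',c']$, $v_k\ne0$, and $b_k\notin V'$, then $|b_k\cdot e_k|\ge\eta$. By Lemma 2.5(b), these $|v_k|$ sum to at most $\delta/\eta$. Absorb the corresponding terms $v_kb_k$ into the forcing, whose total norm becomes at most $\delta+\delta/\eta\le\lambda$.

Let $\Pi$ be the orthogonal projection onto $V'$. For $b_k\in V'$ we have $b_k\cdot\Pi\psi_k=b_k\cdot\psi_k$. The induction hypothesis therefore applies to $\Pi\psi$ on $[a'-1,c'+1]$ and gives $|\Pi\xi_k|\le3K_{d-1}\lambda$. The component $(I-\Pi)\xi_k$ changes only through the forcing, so its norm is at most $2\lambda$. We may thus take $K_d=2(3K_{d-1}+2)/\eta$. ∎
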